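# An Approximate Minimax Theorem for Preclustering Imprecise Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

A preclustering partitions $n$ imprecise points before their locations are known. Its ratio compares its cost, in the worst realization, with that of an optimal $k$-clustering. Abam et al. bounded the size and ratio of preclusterings for points in disjoint balls. We allow any set of realizations in Euclidean space, so regions may overlap and errors may be correlated.

Suppose that for every distribution on the realizations, some partition into $m$ parts has expected cost at most $\beta$ times the expected optimum. We prove that a single preclustering of size $O(m\varepsilon^{-3}\log(2/\varepsilon))$ then has worst-case ratio at most $(2+\varepsilon)\beta$ for $k$-means, or $(4+\varepsilon)\beta$ for $k$-median. The constants do not depend on $n$, $k$ or the dimension, and the factor 2 is optimal for size $O(m)$. The main step replaces any random partition by one partition, only a constant factor larger, whose $k$-means cost is at most $2+\varepsilon$ times the expected cost on all point sets simultaneously.

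For $k$-means and fixed $\varepsilon$ we also compute, in polynomial time, $O(m)$ preclusters whose ratio is within a constant of the best ratio for $m$ preclusters. This holds when the realizations are listed explicitly, or when $k$ is fixed and each point ranges over a finite region.

**Keywords** Computational Geometry · Clustering · Imprecise Points · Spectral Rounding

## 1 Introduction

Objects often have to be grouped while their positions are only partly known. Abam, de Berg, Farahzad, Haji Mirsadeghi and Saghafian [1] formalized this task as *preclustering*. Each point is known to lie in a given ball, and one must fix a partition that competes with the optimal $k$-clustering wherever the points turn out to be. For disjoint balls they showed that a bounded ratio may require $3k-3$ preclusters. They also showed that $3k$ preclusters give ratio about 13.9 for $k$-center and $k$-median, and about 193.9 for $k$-means. They asked which trade-offs between size and ratio are possible, and what happens when the balls overlap.

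With unrestricted overlap some inputs need $n$ preclusters, while others need very few. The question then becomes what governs the trade-off for a given input. One obstruction is evident. If the realization can be drawn at random so that every small partition is bad on average, then no small preclustering is good. We show that for $k$-means and $k$-median this is the only obstruction, up to constant factors in size and ratio. So the worst-case model and the statistical model, which are contrasted in [1], have nearly the same power once all joint distributions are allowed.

The closest earlier model is Har-Peled's static clustering of moving points [9]. For polynomial motion of degree $\mu$ he competes with the optimal $k$-center clustering at all times, using $k^{\mu+1}$ clusters and a ratio that depends on $\mu$. Other models fix the centers in advance and let the partition vary. These include universal clustering [7], robust clustering over several client sets [14], and clustering in varying metrics [4]. The last admits no finite approximation for three metrics unless P = NP.

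Our main step rounds a fractional clustering. For one known point set, rounding with a constant factor more clusters goes back to Lin and Vitter [13]. We need a single outcome that is good for all point sets, which amounts to a matrix inequality. Sinop [17] rounds a subspace to a partition in spectral norm. He uses no extra parts but loses a square root in the error, whereas we need a multiplicative bound in every direction.

**Problem statement and notation** A *realization* is a tuple $P=(p_1,\dots,p_n)$ of points in $\mathbb R^d$, also viewed as an $n\times d$ matrix. An *uncertainty set* $\mathcal U$ is any nonempty set of realizations. In [1] it is a product of disjoint balls. A *preclustering* $\mathcal C$ is a partition of $[n]$, and its *size* is its number of parts. For $z=1$ ($k$-median) and $z=2$ ($k$-means) let

$$\mathrm{Cost}_z(\mathcal C,P):=\sum_{S\in\mathcal C}\min_{q\in\mathbb R^d}\sum_{i\in S}|p_i-q|^z ,$$

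and let $\mathrm{Opt}_z(P,k)$ be the least cost of a partition of size at most $k$. Given $\mathcal U$ and $k$, we define two quantities in $[0,\infty]$.

- The *worst-case ratio* $\alpha_z(m)$ is the least $\alpha$ for which some $\mathcal C$ of size at most $m$ has $\mathrm{Cost}_z(\mathcal C,P)\le\alpha\,\mathrm{Opt}_z(P,k)$ for all $P\in\mathcal U$.
- The *distributional ratio* $\beta_z(m)$ is the least $\beta$ such that, for every finitely supported distribution on $\mathcal U$, some $\mathcal C$ of size at most $m$ has $\mathbb E\,\mathrm{Cost}_z(\mathcal C,P)\le\beta\,\mathbb E\,\mathrm{Opt}_z(P,k)$.

We write $A\preceq B$ if $B-A$ is positive semidefinite. Throughout, $0<\varepsilon\le1$ and the constants in $O(\cdot)$ are absolute. Running times count arithmetic operations as a function of the bit length of the rational input, and an eigendecomposition counts as a polynomial-time step.

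**Our results** In Sect. 3 we prove that for every random partition $\Pi$ of expected size $m$ there is one partition $\mathcal C$ of size at most $\Gamma_\varepsilon m$, where $\Gamma_\varepsilon=O(\varepsilon^{-3}\log(2/\varepsilon))$, such that

$$\mathrm{Cost}_2(\mathcal C,P)\le(2+\varepsilon)\,\mathbb E\,\mathrm{Cost}_2(\Pi,P)\qquad\text{for every }P\text{ in every dimension.}$$

Before that, in Sect. 2, we show that any constant factor below 2 can require size $m^{1+c}$ for some $c>0$. We also show that no such theorem holds for $k$-center.

In Sect. 4 we deduce that every uncertainty set satisfies

$$\beta_2(m)\le\alpha_2(m)\qquad\text{and}\qquad\alpha_2(\Gamma_\varepsilon m)\le(2+\varepsilon)\beta_2(m),$$

and likewise for $k$-median with $4+\varepsilon$. As an application, suppose the realizations span a space of dimension $r$, and let $0<\delta\le1$. Then $O(k^{\lceil(1+\delta)r\rceil})$ preclusters give $k$-means ratio $O(\delta^{-2})$, while any finite ratio can require $k^r$.

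In Sect. 5 we give the algorithms, for $k$-means with an explicit list of realizations and for $k$-means with finite regions and fixed $k$.

## 2 Soft Preclusterings and a Lower Bound

A *soft preclustering* $\Omega$ is a finite family of nonzero vectors $\omega\in[0,1]^n$ that sum to the all-ones vector. Its *size* is $\sum_\omega\|\omega\|_\infty$, which is at least 1, and its cost is

$$\mathrm{Cost}_z(\Omega,P):=\sum_{\omega\in\Omega}\min_q\sum_i\omega_i|p_i-q|^z .$$

A random partition $\Pi$ gives the vectors $\Pr[S\in\Pi]\,\mathbf 1_S$. The size and cost of this family are the expected size and cost of $\Pi$. Define

$$G_\omega:=\omega\omega^T/\|\omega\|_1,\qquad W:=\sum_\omega G_\omega,\qquad L_\Omega:=I-W .$$

The usual formula for a weighted variance gives

$$\mathrm{Cost}_2(\Omega,P)=\tfrac12\sum_{i,j}W_{ij}|p_i-p_j|^2=\operatorname{tr}(P^TL_\Omega P).\tag{1}$$

Thus $0\preceq L_\Omega\preceq I$. Moreover $\operatorname{tr}W$ is at most the size of $\Omega$. For an ordinary preclustering, $L_{\mathcal C}$ is the orthogonal projection that subtracts the mean on each part, so $\mathrm{Cost}_2(\mathcal C,P)=\|L_{\mathcal C}P\|_F^2$.

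We first show what an adversary gains by seeing the partition.

**Theorem 1** *Let $s,t\ge2$ be integers, $n=s^t$ and $m=s^{t-1}$. There is a random partition $\Pi$ of $[n]$ into $m$ parts with the following property. For every $\mathcal C$ of size at most $n/t=m^{1+1/(t-1)}/t$, some realization $P'$ in $\mathbb R^{st}$ has*

$$\mathrm{Cost}_2(\mathcal C,P')\ge\frac{2t}{t+2}\,\mathbb E\,\mathrm{Cost}_2(\Pi,P')>0 .$$

*Proof* Index the points by $[s]^t$. Let $\Pi$ consist of the lines in a uniformly random coordinate direction, and let $L$ be the matrix of its soft preclustering. The kernel of $L$ consists of the constant vectors.

Let $P$ place the point $a\in[s]^t$ at $(e_{a_1}-\mathbf 1/s,\dots,e_{a_t}-\mathbf 1/s)$. Each column of $P$ has mean zero and depends on one coordinate of $a$. Hence $LP=P/t$ and $\operatorname{tr}(P^TLP)\le n$.

Put $H:=L_{\mathcal C}P$ and $h:=\|H\|_F^2=\operatorname{tr}(P^TH)$. Distinct points of $P$ have squared distance at least 2, so a part $S$ costs at least $|S|-1$. Therefore $h\ge n-n/t$, which implies $n\le(1+2/t)h$.

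Now take $P':=P+H$. Since $L_{\mathcal C}P'=2H$, the cost of $\mathcal C$ is $4h$. On the other hand,

$$\operatorname{tr}(P'^TLP')\le n+\tfrac2t h+h\le\left(2+\tfrac4t\right)h .$$

The left side is positive because the points of $P'$ do not all coincide. □

*Remark 1* The same $\Pi$ rules out a constant factor for $k$-center. Let $P^{(j)}$ place $a$ at $e_{a_j}$. The expected $k$-center cost of $\Pi$ on $P^{(j)}$ is at most $1/t$. A partition with fewer than $sm$ parts joins two points, so it costs at least $1/\sqrt2$ on some $P^{(j)}$.

## 3 Rounding a Soft Preclustering

Let $\Omega$ have size $m$. By (1), we want a partition with $L_{\mathcal C}\preceq(2+\varepsilon)L_\Omega$. Since $L_{\mathcal C}\preceq I$, the difficulty lies in the small eigenvalues of $L_\Omega$. We encode these by an auxiliary point set $x_1,\dots,x_n\in\mathbb R^r$.

An *assignment* to a finite set $Z\subset\mathbb R^r$ of centers gives each $i$ a probability distribution $\pi_i$ on $Z$. Its *scatter* is

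$$M:=\sum_iB_i,\qquad\text{where}\quad B_i:=\sum_{c\in Z}\pi_i(c)(x_i-c)(x_i-c)^T .$$

The algorithm below is run separately on each connected component of the graph with edges $\{ij:W_{ij}>0\}$.

ROUND$(\Omega,\varepsilon)$

1. Let $\varphi_1,\dots,\varphi_r$ be orthonormal eigenvectors for the eigenvalues $\lambda_1,\dots,\lambda_r$ of $L_\Omega$ in $(0,1-\varepsilon]$. If $r=0$, return a single precluster.
2. Let $X$ be the matrix with columns $\varphi_a/\sqrt{\lambda_a}$, and let $x_1,\dots,x_n$ be its rows.
3. Find an assignment to $O(m+r)$ centers with $M\preceq27I$ (Lemma 4).
4. Add centers until $M\preceq(1+\varepsilon)I$ (Lemma 5).
5. Make a few points singletons, give each other point one center, and return the resulting partition (Lemma 6).

For $\omega\in\Omega$ define

$$c_\omega:=\sum_i\omega_ix_i/\|\omega\|_1,\qquad A_\omega:=\sum_i\omega_i(x_i-c_\omega)(x_i-c_\omega)^T .$$

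The choice of $X$ ensures that

$$\sum_\omega A_\omega=X^TL_\Omega X=I .\tag{2}$$

Steps 3–5 use the barrier method of Batson, Spielman and Srivastava [2]. We borrow summands of higher rank from [18], a weighted potential from [5], and random steps from [12]. We often use the fact that

$$A\preceq\operatorname{tr}(Y^{-1}A)\,Y\qquad\text{for }A\succeq0,\ Y\succ0,\tag{3}$$

together with the following form of the barrier estimate.

**Lemma 2** *Let $Y\succ0$, $N=Y^{-1}$ and $0<\eta\le\frac12$. If $0\preceq A,D\preceq\eta Y$, then $Y-A+D\succ0$ and*

$$(Y-A+D)^{-1}\preceq N+(1+4\eta)NAN-(1-4\eta)NDN .$$

*Proof* Put $a=N^{1/2}AN^{1/2}$ and $b=N^{1/2}DN^{1/2}$. The spectrum of $a-b$ lies in $[-\frac12,\frac12]$, where $(1-x)^{-1}\le1+x+2x^2$. Also $(a-b)^2\preceq2a^2+2b^2\preceq2\eta(a+b)$. Hence $(I-a+b)^{-1}\preceq I+a-b+4\eta(a+b)$. Multiply by $N^{1/2}$ on both sides. □

We begin by selecting a few members of $\Omega$.

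**Lemma 3** *There are weights $y_\omega\ge0$, of which $O(\operatorname{tr}W+r)$ are nonzero, such that*

$$\sum_\omega y_\omega G_\omega\succeq W-\tfrac12I\qquad\text{and}\qquad\sum_\omega y_\omega A_\omega\preceq12I .$$

*Proof* Starting from $y=0$ and $\theta=0$, we keep the matrices

$$Y_1:=\tfrac12I+\sum_\omega y_\omega G_\omega-\tfrac\theta3W,\qquad Y_2:=(1+\theta)I-\tfrac13\sum_\omega y_\omega A_\omega$$

positive definite. Let $Y=\operatorname{diag}(Y_1,Y_2)$, $H=\operatorname{diag}(W,I)$ and $\Phi=\operatorname{tr}(HY^{-1})$. Initially $\Phi$ equals $\Phi_0:=2\operatorname{tr}W+r$.

The numbers $\tau_\omega:=\operatorname{tr}(Y_1^{-1}G_\omega)+\operatorname{tr}(Y_2^{-1}A_\omega)$ are positive, and by (2) they sum to $\Phi$. Pick $\omega$ with probability $\tau_\omega/\Phi$. Increase $y_\omega$ by $\delta=1/(8\tau_\omega)$ and $\theta$ by $\sigma=1/(8\Phi)$. Then $Y$ becomes $Y-A+D$, where

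$$A=\tfrac13\operatorname{diag}(\sigma W,\delta A_\omega),\qquad D=\operatorname{diag}(\delta G_\omega,\sigma I).$$

Applying (3) to each block gives $A,D\preceq Y/8$. Furthermore $\mathbb EA=\sigma H/3$ and $\mathbb ED=\sigma H$, so $\mathbb E[\frac32A-\frac12D]=0$. By Lemma 2 with $\eta=\frac18$, the matrix $Y$ stays positive definite and $\Phi$ does not increase in expectation. We take an $\omega$ for which it does not increase.

Each step raises $\theta$ by at least $1/(8\Phi_0)$, so $\theta\ge3$ after $O(\Phi_0)$ steps. At that time $\sum y_\omega G_\omega\succeq\frac\theta3W-\frac12I$ and $\sum y_\omega A_\omega\preceq3(1+\theta)I$. Multiplying the weights by $3/\theta$ proves the lemma. □

Many points may lie outside the supports of the selected vectors, and covering them all could cost a logarithmic factor. The next lemma shows that this is unnecessary. It applies Lemma 3 to the distance from a point to the nearest selected center.

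**Lemma 4** *Some assignment to $O(\operatorname{tr}W+r)$ centers has scatter $M\preceq26I$.*

*Proof* Let $Z:=\{c_\omega:y_\omega>0\}$. Fix an $r\times r$ matrix $R\succeq0$ of trace 1, write $\|v\|_R^2=v^TRv$, and put

$$g_i:=\min_{c\in Z}\|x_i-c\|_R .$$

Since $|g_i-g_j|\le\|x_i-x_j\|_R$ and $W_{ij}\ge0$, equations (1) and (2) give $g^TL_\Omega g\le\operatorname{tr}(RX^TL_\Omega X)=1$. If $y_\omega>0$, the Cauchy–Schwarz inequality gives

$$g^TG_\omega g\le\sum_i\omega_ig_i^2\le\sum_i\omega_i\|x_i-c_\omega\|_R^2=\operatorname{tr}(RA_\omega).$$

Using both parts of Lemma 3, we obtain

$$|g|^2=g^TL_\Omega g+g^TWg\le1+\tfrac12|g|^2+\sum_\omega y_\omega\operatorname{tr}(RA_\omega)\le13+\tfrac12|g|^2 .$$

So for each $R$ the nearest-center assignment has $\operatorname{tr}(RM)=|g|^2\le26$. The function $\operatorname{tr}(RM)$ is bilinear in $R$ and the assignment, and both range over compact convex sets. By the minimax theorem, one assignment has $\operatorname{tr}(RM)\le26$ for all $R$. This means $M\preceq26I$. □

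Next we move the scatter towards that of $\Omega$ itself.

**Lemma 5** *An assignment with $M\preceq27I$ can be turned into one with $M\preceq(1+\varepsilon)I$ by adding $O((m+r/\varepsilon^2)\log(2/\varepsilon))$ centers.*

*Proof* Let $\eta=\varepsilon/100$, $K=r/\eta$ and $\sigma=1/(m+29K/\eta)$. We maintain a number $u\le28$ such that $Y:=uI-M\succ0$ and $\Phi:=\operatorname{tr}N\le K$, where $N=Y^{-1}$. These conditions hold initially with $u=28$. While $u>1+\varepsilon$, define

$$D_\omega:=\sum_i\omega_iB_i,\qquad\tau_\omega:=\operatorname{tr}\big(N(A_\omega+D_\omega)\big),\qquad\delta_\omega:=\frac1{\|\omega\|_\infty+\tau_\omega/\eta}.$$

We have $\sum D_\omega=M$ and $\sum\tau_\omega=\operatorname{tr}(N(I+M))\le29K$. Hence $\sum\sigma/\delta_\omega\le1$.

Choose $\omega$ with probability $\sigma/\delta_\omega$, and choose nothing with the remaining probability. If $\omega$ is chosen, add the center $c_\omega$ and move a fraction $\delta_\omega\omega_i\le1$ of each distribution $\pi_i$ to it. This changes $M$ by $\delta_\omega(A_\omega-D_\omega)$. In all cases, lower $u$ by $\gamma:=\sigma(u-1)/2$.

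Now $Y$ becomes $Y-A+D$ with $A=\gamma I+\delta_\omega A_\omega$ and $D=\delta_\omega D_\omega$, where the terms with $\omega$ are absent if nothing was chosen. Since $\delta_\omega\tau_\omega\le\eta$ and $\gamma\Phi\le14\sigma K\le\eta$, inequality (3) gives $A,D\preceq2\eta Y$. Also $\mathbb EA=\sigma\frac{u+1}2I$ and $\mathbb ED=\sigma M$. Apply Lemma 2 with $2\eta$, and use $\operatorname{tr}(N^2M)=u\operatorname{tr}N^2-\Phi$. The new potential $\Phi'$ satisfies

$$\mathbb E\Phi'\le\Phi+\sigma\Phi+\sigma\Big[(1+8\eta)\tfrac{u+1}2-(1-8\eta)u\Big]\operatorname{tr}N^2 .$$

The bracket equals $16\eta-(u-1)(\frac12-12\eta)$. It is at most $-\eta$, because $u-1>100\eta$ and $\eta\le\frac1{100}$. As $\eta\operatorname{tr}N^2\ge\eta\Phi^2/r=\Phi^2/K$, we get

$$\mathbb E\Phi'\le\Phi+\frac{\sigma\Phi}K(K-\Phi)\le K .$$

So some outcome preserves the conditions, and we take it. Each step adds at most one center and multiplies $u-1$ by $1-\sigma/2$. There are therefore $O(\sigma^{-1}\log(2/\varepsilon))$ steps. □

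It remains to give each point a single center. This is a selection problem of the kind solved by Marcus, Spielman and Srivastava [15]. Because we may leave some points as singletons, an elementary and constructive argument suffices.

**Lemma 6** *Suppose an assignment to $Z$ has scatter $M\preceq\xi I$, where $\xi>0$. Then some partition $\mathcal C$ of size $|Z|+O(r/\varepsilon^2)$ has $X^TL_{\mathcal C}X\preceq(1+2\varepsilon)\xi I$.*

*Proof* This proof does not use (2), so we may scale to $\xi=1$. We decide the points one at a time, replacing $B_i$ in $M$ by $vv^T$, where $v=x_i-c$ for the chosen center $c$. Let $K=r/\varepsilon$. We maintain $uI-M\succ0$ and $\operatorname{tr}(uI-M)^{-1}\le K$, starting from $u=1+\varepsilon$.

Suppose that $s>s_0:=\lceil8K/\varepsilon\rceil$ points are undecided. Raise $u$ by $\gamma=8K/s^2$, and let $N=(uI-M)^{-1}$ for the new $u$. Since $\frac1y-\frac1{y+\gamma}\ge\frac\gamma{(y+\gamma)^2}$ for $y>0$, we have

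$$\operatorname{tr}N+\gamma\operatorname{tr}N^2\le K .\tag{4}$$

The matrices $B_i$ of the undecided points sum to at most $I$. Averaging $\operatorname{tr}(NB_i)/\operatorname{tr}N+\operatorname{tr}(N^2B_i)/\operatorname{tr}N^2$, we find an undecided $i$ with

$$a:=\operatorname{tr}(NB_i)\le\frac{2K}s\le\frac12,\qquad b:=\operatorname{tr}(N^2B_i)\le\frac2s\operatorname{tr}N^2 .$$

Let $N'=(uI-M+B_i)^{-1}$, $a'=\operatorname{tr}(N'B_i)\le a$ and $b'=\operatorname{tr}(N'^2B_i)$. For $E=N^{1/2}B_iN^{1/2}$ we have $E(I+E)^{-2}\preceq E(I+E)^{-1}\preceq E$. Multiplying by $N^{1/2}$ on both sides and taking traces gives

$$b'\le\operatorname{tr}N-\operatorname{tr}N'\le b .$$

If $c$ is drawn from $\pi_i$, then $\mathbb E\,v^TN'^2v=b'$ and $\mathbb E\,v^TN'v=a'$. So some outcome satisfies

$$v^TN'^2v\le\frac{b'}{1-a'}\,(1-v^TN'v).$$

This forces $v^TN'v<1$, since the left side is positive unless $v=0$. We choose this center, and $uI-M$ stays positive definite. By the Sherman–Morrison formula and (4), the trace of its inverse becomes

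$$\operatorname{tr}N'+\frac{v^TN'^2v}{1-v^TN'v}\le\operatorname{tr}N+\frac{a'b'}{1-a'}\le\operatorname{tr}N+2ab\le\operatorname{tr}N+\gamma\operatorname{tr}N^2\le K .$$

In total $u$ rises by at most $\sum_{s>s_0}8K/s^2\le\varepsilon$. At the end, make the at most $s_0$ undecided points singletons and group the others by center. Replacing the center of a group by its mean can only decrease its scatter in the order $\preceq$. Hence $X^TL_{\mathcal C}X\preceq M\preceq(1+2\varepsilon)I$. □

These lemmas combine to give the rounding theorem.

**Theorem 7** *For every soft preclustering $\Omega$ of size $m$ there is a preclustering $\mathcal C$ of size at most $\Gamma_\varepsilon m$, where $\Gamma_\varepsilon=O(\varepsilon^{-3}\log(2/\varepsilon))$, such that every realization $P$ in every dimension satisfies*

*(i) $\mathrm{Cost}_2(\mathcal C,P)\le(2+\varepsilon)\,\mathrm{Cost}_2(\Omega,P)$,*

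*(ii) $\mathrm{Cost}_1(\mathcal C,P)\le(4+\varepsilon)\,\mathrm{Cost}_1(\Omega,P)$.*

*It can be computed from $\Omega$ alone, deterministically, in time polynomial in the input length and $1/\varepsilon$.*

*Proof* Each $\omega$ is supported in one component of the graph of $W$, and sizes and costs add over components. So assume the graph is connected. By (1), the kernel of $L_\Omega$ then consists of the constant vectors.

Run ROUND$(\Omega,\varepsilon')$ with $\varepsilon'=\varepsilon/12$. The matrix $W\succeq0$ has at most $m/\varepsilon'$ eigenvalues that are at least $\varepsilon'$. Thus $r\le m/\varepsilon'$, and Lemmas 4–6 give the size bound. They also give $X^TL_{\mathcal C}X\preceq(1+4\varepsilon')I$.

Write any $f\in\mathbb R^n$ as a constant vector plus $Xv+h$, where $h$ lies in the span of the eigenvectors of $L_\Omega$ with eigenvalue above $1-\varepsilon'$. (If $r=0$, omit $Xv$.) Then $f^TL_\Omega f\ge|v|^2+(1-\varepsilon')|h|^2$. Since $L_{\mathcal C}$ is an orthogonal projection that annihilates constants, the Cauchy–Schwarz inequality gives

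$$f^TL_{\mathcal C}f\le\big(\sqrt{1+4\varepsilon'}\,|v|+|h|\big)^2\le\Big(1+4\varepsilon'+\frac1{1-\varepsilon'}\Big)f^TL_\Omega f\le\Big(2+\frac\varepsilon2\Big)f^TL_\Omega f .\tag{5}$$

Summing over the columns of $P$ proves (i).

For (ii), Schoenberg's theorem [16] provides Euclidean points $p_i'$ with $|p_i'-p_j'|^2=|p_i-p_j|$. For any soft preclustering we have

$$\mathrm{Cost}_2(\Omega,P')=\tfrac12\sum_{i,j}W_{ij}|p_i-p_j|\le\mathrm{Cost}_1(\Omega,P)\le\sum_{i,j}W_{ij}|p_i-p_j| .$$

The first inequality is the triangle inequality through the optimal center of each $\omega$. The second follows by taking $p_j$ as that center with probability $\omega_j/\|\omega\|_1$. Use these bounds for $\mathcal C$ and for $\Omega$, and apply (5) to $P'$.

Finally, each step in Lemmas 3, 5 and 6 has polynomially many outcomes, so we can try them all. In Step 3 we minimize the convex function $\lambda_{\max}(M)$ over a product of simplices, to additive error 1. The ellipsoid method [8] does this in polynomial time, because the positive eigenvalues of the rational matrix $L_\Omega$ are at least $2^{-\mathrm{poly}}$, which bounds the $x_i$. □

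**Generalizing the solution** Only Lemma 5 uses the size of $\Omega$. The other steps depend on $\operatorname{tr}W$, which can be much smaller. This yields a statement about arbitrary graphs.

**Corollary 1** *Every soft preclustering admits a partition $\mathcal C$ of size $O(\operatorname{tr}W)$ with $L_{\mathcal C}\preceq29L_\Omega$. In particular, let $\Delta$ be the Laplacian of a graph with nonnegative edge weights, and let $t>0$. Then some partition into $O(\operatorname{tr}e^{-t\Delta})$ parts has $L_{\mathcal C}\preceq29t\Delta$.*

*Proof* Each component contributes at least 1 to $\operatorname{tr}W$, so we may again assume connectivity. Use the eigenvalues in $(0,\frac12]$ in Step 1, so that $r\le2\operatorname{tr}W$. Lemma 4, followed by Lemma 6 with $\varepsilon=1/52$, gives $X^TL_{\mathcal C}X\preceq27I$. The calculation in (5) now gives the factor $27+2$.

For the second claim, the columns of $e^{-t\Delta/2}$ form a soft preclustering with $W=e^{-t\Delta}$, and $I-e^{-t\Delta}\preceq t\Delta$. □

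## 4 The Trade-off for Arbitrary Uncertainty Sets

We can now compare the worst-case and distributional ratios.

**Theorem 8** *For every uncertainty set and all $k,m\ge1$ we have $\beta_z(m)\le\alpha_z(m)$ for $z=1,2$, and*

$$\alpha_2(\Gamma_\varepsilon m)\le(2+\varepsilon)\beta_2(m),\qquad\alpha_1(\Gamma_\varepsilon m)\le(4+\varepsilon)\beta_1(m).$$

*The factor $2+\varepsilon$ cannot be replaced by a constant below 2, whatever constant replaces $\Gamma_\varepsilon$.*

*Proof* The first inequality follows by taking expectations. For the upper bounds, suppose that $\beta:=\beta_z(m)$ is finite, and fix a finite $F\subseteq\mathcal U$. Consider the game in which one player picks $P\in F$, the other picks $\mathcal C$ of size at most $m$, and the payoff is $\mathrm{Cost}_z(\mathcal C,P)-\beta\,\mathrm{Opt}_z(P,k)$. By the definition of $\beta$, its value is at most 0. Von Neumann's theorem gives a random partition $\Pi$ of size at most $m$ with

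$$\mathbb E\,\mathrm{Cost}_z(\Pi,P)\le\beta\,\mathrm{Opt}_z(P,k)\qquad\text{for all }P\in F .$$

Distributions on the partitions of $[n]$ form a compact simplex, and each $P$ imposes a closed condition. Hence one $\Pi$ works for all $P\in\mathcal U$. Apply Theorem 7 to it.

For the last claim, let $k=1$ and take $\Pi$ from Theorem 1. Let $\mathcal U$ consist of all realizations in $\mathbb R^{st}$ with centroid 0 and $\mathbb E\,\mathrm{Cost}_2(\Pi,P)=1$, each extended by one fixed point at distance $D$ from the origin. The first $n$ points stay in a bounded set. So, as $D\to\infty$, the optimum is $(1+o(1))D'$ uniformly over $\mathcal U$, where $D'=nD^2/(n+1)$.

Adding a singleton to $\Pi$ shows that $\beta_2(m+1)\le(1+o(1))/D'$. Scaling the realization $P'$ of Theorem 1 shows that $\alpha_2(sm/t)\ge(\frac{2t}{t+2}-o(1))/D'$. Choose first $t$, then $s$, and then $D$ large. □

For $k$-means, consider a distribution that gives probability $w_t$ to $P_t$. The expected cost of a partition is its cost on the single point set obtained by concatenating the coordinates of the sets $\sqrt{w_t}P_t$. Thus, up to the factors in Theorem 8, every lower bound for preclustering is certified by one clustering problem on precise points.

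The theorem also gives new upper bounds. We illustrate this for correlated errors with few degrees of freedom.

**Theorem 9** *Suppose that $\mathcal U$ lies in an $r$-dimensional linear space of $n\times d$ matrices. For every integer $q>r$ there is a preclustering of size $O(k^q)$ with $k$-means ratio at most $3(1-\sqrt{r/q})^{-2}$. For some such $\mathcal U$, every finite ratio requires size $k^r$.*

*Proof* We use a lemma of Boutsidis, Drineas and Magdon-Ismail [3, Lemma 3.6]. Let $\sum_tv_tv_t^T=I_r$, let $o_t\ge0$, and let $q>r$. Then there are weights $y_t\ge0$, at most $q$ of them nonzero, with

$$\sum_ty_tv_tv_t^T\succeq(1-\sqrt{r/q})^2I\qquad\text{and}\qquad\sum_ty_to_t\le\sum_to_t .$$

Fix a distribution that gives probability $w_t>0$ to $P_t$. Decreasing $r$ if necessary, assume that the $P_t$ span the space. Choose a basis in which the coordinate vectors $v_t$ of $\sqrt{w_t}P_t$ satisfy $\sum v_tv_t^T=I$. Apply the lemma with $o_t=w_t\mathrm{Opt}_2(P_t,k)$.

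Let $\mathcal C$ be the common refinement of optimal $k$-clusterings of the $P_t$ with $y_t>0$. It has at most $k^q$ parts. Its cost is a positive semidefinite form $v^TMv$ in the coordinates, and $v_t^TMv_t\le o_t$ whenever $y_t>0$. Its expected cost is $\operatorname{tr}M$, and

$$(1-\sqrt{r/q})^2\operatorname{tr}M\le\sum_ty_tv_t^TMv_t\le\sum_to_t=\mathbb E\,\mathrm{Opt}_2(P,k).$$

Thus $\beta_2(k^q)\le(1-\sqrt{r/q})^{-2}$, and Theorem 8 applies with $\varepsilon=1$.

For the lower bound, index the points by $[k]^r$ and let the $j$th realization put the point $a$ at $a_j\in\mathbb R$. All $r$ realizations have optimum 0. Any two points are apart in one of them, so a finite ratio forces singletons. □

Points moving along polynomial curves of degree $\mu$ have $r\le\mu+1$. Hence, for $0<\delta\le1$, they have a static clustering of size $O(k^{\lceil(1+\delta)(\mu+1)\rceil})$ with $k$-means ratio $O(\delta^{-2})$ at all times. This ratio depends on neither $\mu$ nor $d$.

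## 5 Computing a Near-Optimal Preclustering

By Theorem 7 it suffices to compute a good soft preclustering, which we do by linear programming. The dimension $d$ and the size $m$ are part of the input.

**Theorem 10** *Fix $\varepsilon$. In each of the following cases, a preclustering of size $O(m\varepsilon^{-4}\log(2/\varepsilon))$ with the stated $k$-means ratio can be computed in polynomial time.*

*(i) $\mathcal U$ is an explicit list, and each $P$ comes with a number $b_P$ such that $\mathrm{Opt}_2(P,k)\le b_P\le\rho\,\mathrm{Opt}_2(P,k)$. The ratio is at most $(2+\varepsilon)\rho\,\alpha_2(m)$.*

*(ii) $k$ is fixed and $\mathcal U=R_1\times\dots\times R_n$ for finite sets $R_i\subset\mathbb R^d$, which may overlap arbitrarily. The ratio is at most $(2+\varepsilon)\alpha_2(m)$.*

Any constant-factor algorithm for $k$-means supplies the numbers in (i). For fixed $d$ one can take $\rho=1+\varepsilon$ [6].

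*Proof* Assume that $\alpha_2(m)$ is finite and that $\varepsilon=1/\ell$ for an integer $\ell\ge2$. We prove the bounds with $2+O(\varepsilon)$, which suffices after rescaling $\varepsilon$.

For $J\in[n]^\ell$ let $c_J(P)$ be the mean of the points indexed by $J$. Take variables $\omega_i^J$ and $y_J$ with

$$0\le\omega_i^J\le y_J\le1,\qquad\sum_J\omega_i^J=1,\qquad\sum_Jy_J\le m,\tag{6}$$

and put $\Lambda(P):=\sum_{J,i}\omega_i^J|p_i-c_J(P)|^2$. The nonzero vectors $\omega^J$ form a soft preclustering $\Omega$ of size at most $m$, and $\mathrm{Cost}_2(\Omega,P)\le\Lambda(P)$.

Conversely, let $\mathcal C$ have size at most $m$. For $S\in\mathcal C$ and $J\in S^\ell$ set $y_J=|S|^{-\ell}$ and $\omega^J=y_J\mathbf 1_S$, and set the other variables to 0. This satisfies (6). As observed by Inaba, Katoh and Imai [10], using the mean of $\ell$ random members of a cluster as its center multiplies the cost by $1+1/\ell$ in expectation. Hence

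$$\Lambda(P)=(1+\varepsilon)\,\mathrm{Cost}_2(\mathcal C,P)\qquad\text{for every }P.\tag{7}$$

For (i), minimize $\alpha\ge0$ subject to (6) and $\Lambda(P)\le\alpha b_P$ for all $P\in\mathcal U$. By (7) the optimum is at most $(1+\varepsilon)\alpha_2(m)$. Now round with Theorem 7.

For (ii), let $\mathcal Q$ consist of all $k$-tuples of centers in which each center is a mean of $\ell$ locations from $\bigcup R_i$, with repetition allowed. This family has polynomial size. Write $\mathrm{cost}(P,Q):=\sum_i\min_{q\in Q}|p_i-q|^2$. The same sampling identity gives

$$\mathrm{Opt}_2(P,k)\le\min_{Q\in\mathcal Q}\mathrm{cost}(P,Q)\le(1+\varepsilon)\mathrm{Opt}_2(P,k).$$

For a trial value $\alpha$, let $\mathcal K_\alpha$ be the polytope defined by (6) and

$$\Lambda(P)\le\alpha\,\mathrm{cost}(P,Q)\qquad\text{for all }P\in\mathcal U,\ Q\in\mathcal Q.\tag{8}$$

By (7), it is nonempty when $\alpha\ge(1+\varepsilon)\alpha_2(m)$. Given a solution of (6), we show how to find either a violated constraint (8) or a good soft preclustering.

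Form $\Omega'$ from $\Omega$ by splitting each $\omega$ with $\|\omega\|_1<\ell\|\omega\|_\infty$ into its nonzero pieces $\omega_ie_i$. The size is now at most $\ell m$, and no cost has increased. Let $\kappa$ be the sum of the unsplit vectors $\omega$, and let $W'$ be the sum of their matrices $G_\omega$. Then

$$L_{\Omega'}=\operatorname{diag}(\kappa)-W',\qquad W'\succeq0,\qquad W'_{ii}\le\varepsilon\kappa_i .$$

Draw the points $p_i$ independently from distributions $\nu_i$ on $R_i$. Let $\bar P$ be the tuple of their means and $V_i:=\mathbb E|p_i-\bar p_i|^2$. Define

$$F(\nu):=\sum_i\kappa_i\,\mathbb E|p_i|^2-\operatorname{tr}(\bar P^TW'\bar P)=\mathrm{Cost}_2(\Omega',\bar P)+\sum_i\kappa_iV_i .$$

The first expression shows that $F$ is a concave quadratic function of $\nu$. The second shows that $F$ equals the cost of $\Omega'$ when $\nu$ is deterministic. By independence,

$$\mathbb E\,\mathrm{Cost}_2(\Omega',P)=\mathrm{Cost}_2(\Omega',\bar P)+\sum_i(\kappa_i-W'_{ii})V_i\ge(1-\varepsilon)F(\nu).\tag{9}$$

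For each $Q\in\mathcal Q$, maximize $(1-\varepsilon)F(\nu)-\alpha\,\mathbb E\,\mathrm{cost}(P,Q)$ over $\nu$. The second term is linear in $\nu$. So this is a convex quadratic program, which can be solved exactly in polynomial time [11]. There are two cases.

- No maximum is positive. Then $\mathrm{Cost}_2(\Omega',P)\le\frac{1+\varepsilon}{1-\varepsilon}\alpha\,\mathrm{Opt}_2(P,k)$ for all $P\in\mathcal U$, and we accept $\Omega'$.
- Some maximum is positive. Then $\mathbb E[\mathrm{Cost}_2(\Omega',P)-\alpha\,\mathrm{cost}(P,Q)]>0$ by (9). Fixing the points one at a time by conditional expectations gives a $P$ for which this difference is positive. Since $\Lambda(P)\ge\mathrm{Cost}_2(\Omega',P)$, the pair $P,Q$ violates (8).

All constraints have polynomial bit length. So in polynomial time the ellipsoid method [8] either reaches an accepted $\Omega'$ or shows that $\mathcal K_\alpha$ is empty.

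The number $\alpha_2(m)$ is either 0 or a quotient of two positive costs of polynomial bit length. In the latter case it lies between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. Try $\alpha=0$ and then, in increasing order, the powers of $1+\varepsilon$ covering this range. The first accepted value is at most $(1+\varepsilon)^2\alpha_2(m)$. Round its $\Omega'$ with Theorem 7. □

*Remark 2* Theorem 8 applies to overlapping balls as it stands. The algorithm applies to them with an additive error. Replace each ball by a $\delta$-net inside it, which cannot increase $\alpha_2(m)$. Moving every point by at most $\delta$ changes the square root of any partition's cost by at most $\delta\sqrt n$. So, with $\alpha'=(2+\varepsilon)\alpha_2(m)$, the output satisfies

$$\sqrt{\mathrm{Cost}_2(\mathcal C,P)}\le\sqrt{\alpha'\,\mathrm{Opt}_2(P,k)}+(1+\sqrt{\alpha'})\,\delta\sqrt n$$

for every realization in the balls. For fixed $k$, $d$ and $\varepsilon$, the time is polynomial in the input length and in the largest radius divided by $\delta$.

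## 6 Concluding Remarks

For Euclidean $k$-means and $k$-median, the trade-off between size and ratio is determined, up to constant factors in both, by the hardest distribution on the realizations. No assumption on shape, overlap or independence is needed.

Three questions remain. We do not know the best factor for $k$-median, nor the best dependence of the size on $\varepsilon$. We also do not know whether Theorem 10(ii) extends to the case where $k$ is part of the input.
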